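# The Worst-Case Cost of Curvature in Optimal Path-Following for a Kinematic Unicycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite horizon quadratic cost of steering a kinematic unicycle onto a path is studied for the virtual target formulation of Walters, Kamalapurkar, Andrews and Dixon, with constant desired speed, unconstrained inputs and a real-valued heading error. Over all paths of curvature at most $K$ (self-intersections and curvature jumps allowed) and all initial errors of size at most $\rho$, the largest optimal cost is shown to be of order

$$\rho^2+\min\{K^{2/3}\rho^2,\,K^{3/8}\rho^{3/2}\}+K\min\{\rho^3,\rho\}.$$

If the controller cannot see the path ahead, the middle term becomes $K^{2/3}\min\{\rho^2,1\}$. Both laws hold for all $K$ and $\rho$, up to factors that depend only on the speed, the target gain and the cost weights. Explicit controllers and explicit paths give the matching bounds.

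## I. Introduction

A path-following controller measures its error from a point on the path. When that point is the projection of the vehicle, as in [2], the error must stay inside a tube of radius $1/K$, where $K$ bounds the curvature. The virtual target of [3] has its own dynamics and needs no such tube. The result in [1] poses an optimal control problem for this target and approximates its solution online. The analysis there places the value function between two unspecified class $\mathcal K$ functions. Curvature therefore no longer limits where the vehicle may start, but its effect on the cost is left open.

Several results address related questions. Limits on the $L_2$ path-following error are studied in [4] for nonminimum phase systems and in [5] for linear plants. In [6], global convergence on paths of bounded curvature is proved with a smooth, path-independent Lyapunov function. The result in [7] gives robust convergence for Dubins vehicles under curvature constraints. The extra path length caused by a turning constraint is determined in [8]. None of these works determines how the optimal quadratic cost depends on curvature, and no earlier determination is known to the author.

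In this paper, that dependence is found up to constant factors for the full nonlinear problem with constant desired speed. For $K\ge1$, the worst-case cost from an error of size at most $\rho$ has the following order.

| Error size | Path known | No preview |
|---|---|---|
| $\rho\le K^{-7/12}$ | $K^{2/3}\rho^2$ | $K^{2/3}\rho^2$ |
| $K^{-7/12}\le\rho\le K^{-5/12}$ | $K^{3/8}\rho^{3/2}$ | $K^{2/3}\rho^2$ |
| $K^{-5/12}\le\rho\le K^{-1/3}$ | $K\rho^3$ | $K^{2/3}\rho^2$ |
| $K^{-1/3}\le\rho\le1$ | $K\rho^3$ | $K\rho^3$ |
| $1\le\rho\le K$ | $K\rho$ | $K\rho$ |
| $\rho\ge K$ | $\rho^2$ | $\rho^2$ |

Three mechanisms account for the exponents. On a thin stadium-shaped path, the lateral error is unstable and weakly controllable, which gives $K^{2/3}$. With preview, parallel-parking motions evade this obstruction, and a path with periodic coils limits their benefit, which gives $K^{3/8}$. On a circle, every error drives the heading in the same direction, which gives the terms linear in $K$.

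The usual method of analysis cannot recover the first row: a $C^2$ path-independent Lyapunov function certifies at best order $K\rho^2$ as $\rho\to0$ (Proposition 1).

Some ingredients have known origins. The parking motions use the area effect familiar from sinusoidal steering [9]. The function $\eta$ in Lemma 5 is a modification of the spatial group error of [10]. The balance behind the exponent $2/3$ is that of the sawtooth minimizers in [11].

## II. Vehicle Model

The vehicle has position $P\in\mathbb C$ and heading $\theta_b\in\mathbb R$, with $\dot P=v\,\mathrm e^{i\theta_b}$ and $\dot\theta_b=w$. The inputs $v,w$ are locally square integrable and otherwise unconstrained.

A *path* is a unit speed $C^1$ curve $\gamma:\mathbb R\to\mathbb C$ whose tangent is $T=\mathrm e^{i\psi}$, where $\psi$ is the integral of a piecewise continuous curvature $\kappa$ with $|\kappa|\le K$. The virtual target is at $\gamma(p)$, with $p(0)=0$. Define

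$$X=P-\gamma(p)=(s+iy)T,\qquad \theta=\theta_b-\psi,\qquad e=(s,y,\theta),\qquad r=|X|.$$

As in [1], the target obeys $\dot p=v_{des}\cos\theta+k_1s$ with $k_1>0$, and the penalized inputs are $v_e=v-v_{des}$ and $w_e=w-\kappa v_{des}$. The speed $v_{des}>0$ is constant here. The equation for $p$ is locally Lipschitz with linear growth, so each input determines a unique trajectory.

After time is rescaled, $v_{des}=1$ and the gain is $k=k_1/v_{des}$. With $\nu=\dot p=\cos\theta+ks$, the error system of [1] is

$$\dot e=\kappa F+b,\qquad F=\begin{bmatrix}\nu y\\-\nu s\\1-\nu\end{bmatrix},\qquad b=\begin{bmatrix}v_e\cos\theta-ks\\(1+v_e)\sin\theta\\w_e\end{bmatrix}.\tag{1}$$

Throughout, $c$ and $C$ denote positive constants that depend only on $k$. Let $E=(|e|^2+v_e^2+w_e^2)^{1/2}$. Then

$$\dot X=T(b_1+ib_2),\qquad |\dot r|\le|b|\le CE.\tag{2}$$

Fix a small $\epsilon_0>0$ such that $1/2\le\nu\le2$ and $|\tan\theta|\le1/2$ when $|e|\le\epsilon_0$. In this region $p$ can replace time, and a prime denotes $d/dp$. Introduce

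$$z=\tan\theta-ky,\qquad A=\frac{b_1}{\nu},\qquad B=\frac{w_e\sec^2\theta}{\nu}-k(1+A)\tan\theta.$$

Since $b_2/\nu=(1+A)\tan\theta$, system (1) becomes

$$X'=T\,[A+i(1+A)(z+ky)],\qquad z'=\kappa\,h(s,y,z)+B,\tag{3}$$

where $h=(\nu^{-1}-1)\sec^2\theta+ks$ is smooth, $h(0)=0$ and $\nabla h(0)=0$. The pair $(A,B)$ can be used as the input, and

$$E^2\,dt\le C(r^2+z^2+A^2+B^2)\,dp.\tag{4}$$

## III. Formulation of the Worst-Case Problem

The running cost in [1] is a positive definite quadratic form in $(e,v_e,w_e)$ with weights $Q$ and $R$. Up to constant factors, the cost is therefore

$$J=\int_0^\infty E^2\,dt.$$

Given $K$ and $e(0)$, a *policy* assigns an input to each path. It has *no preview* if any two paths whose curvatures agree on $(-\infty,\bar p)$, with $\bar p>0$, receive the same input until the target first reaches $\bar p$. The quantities to be determined are

$$\mathcal V(K,\rho)=\sup_{|e(0)|\le\rho}\ \sup_{\text{paths}}\ \inf_{\text{inputs}}J,\qquad \mathcal W(K,\rho)=\sup_{|e(0)|\le\rho}\ \inf_{\text{no preview}}\ \sup_{\text{paths}}J.$$

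Thus $\mathcal V(K,\cdot)$ is the least nondecreasing upper bound, in terms of $|e|$, that the value function of [1] satisfies on every path. Clearly $\mathcal V\le\mathcal W$.

## IV. Order-Optimal Solution

Cancelling the term $\kappa h$ in (3) at all times is too expensive. The state is instead kept on a surface along which this drift mostly needs no cancellation.

Write $s=r\sin\alpha$ and $y=r\cos\alpha$, and define

$$\sigma=\sin\alpha+\cos\alpha\tan\theta,\qquad \mathcal S=\{\alpha:|\cos\alpha|\ge1/2\}.$$

Then $|\sigma|\le2$ everywhere and $|\sigma|\ge1/2$ off $\mathcal S$. Fix a smooth $2\pi$-periodic function $\chi(\alpha)$ that equals $\operatorname{sgn}\cos\alpha$ on $\mathcal S$, vanishes near the zeros of $\cos\alpha$, and satisfies $|\chi|\le1$ and $\chi\cos\alpha\ge0$.

Let $c_0=2k+4$. For small $r$, $|m|\le1$ and $j\in\mathbb Z$, let $\phi_j$ solve

$$\frac{d\phi_j}{d\alpha}=h(r\sin\alpha,r\cos\alpha,\phi_j),\qquad \phi_j(j\pi)=-c_0rm.$$

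For $|\alpha-j\pi|\le\pi/2$, set $\Xi(s,y,m)=-c_0rm+\chi^2(\phi_j+c_0rm)$. Because $h$ vanishes to second order,

$$\Xi=-c_0rm+O(r^2),\qquad |\nabla_{s,y}\Xi|\le C,\qquad |\partial_m\Xi|\le Cr.\tag{5}$$

Moreover, $\partial_\alpha\Xi-h(s,y,\Xi)$ is zero on $\mathcal S$ and $O(r^2)$ elsewhere.

For gains $G\ge1$ and $\lambda\ge0$, the feedback is

$$A=-Gr\sigma,\qquad m'=\lambda(\chi-m),\quad m(0)=0,\qquad z=\Xi(s,y,m).\tag{6}$$

The last identity is maintained by the input

$$B=\kappa(\partial_\alpha\Xi-h)+A\,\partial_s\Xi+(1+A)\tan\theta\,\partial_y\Xi+m'\,\partial_m\Xi,$$

which uses only the current curvature. From (3), $rr'=Ar\sigma+y\tan\theta$. Hence, while $r$ is small, (3)–(5) give

$$r'/r\le-G\sigma^2+k+1-c_0m\cos\alpha,\tag{7}$$

$$|\alpha'-\kappa|\le C(G|\sigma|+1),\tag{8}$$

$$E^2dt\le C\left[(G+Kr)^2\sigma^2+1+\lambda^2\right]r^2\,dp.\tag{9}$$

The ratio $r'/r$ is also bounded below, so $r$ stays positive. The case $\lambda=0$, in which $m\equiv0$, is called *holding*, and $z=\Xi(s,y,0)$ is the *holding surface*. If $r=0$ on this surface, then $e=0$ and no further cost is needed.

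The holding surface is reached by a *reset*. Suppose that $r\le\rho$ and $|z|\le d$, where $\rho$ is small and $\rho^2\le d\le C\rho$. Apply $A=0$ and $B=-\kappa h\pm\mu$, so that $z$ moves toward the surface at rate $\mu$. Since $\Xi(s,y,0)=O(r^2)$, the surface is reached within arc length $Cd/\mu$, provided $d/\mu$ is small. The reset satisfies

$$|\text{change in }X|\le C\rho\,\frac d\mu,\qquad \text{cost}\le C(\rho^2+\mu^2+K^2\rho^4)\,\frac d\mu.\tag{10}$$

**Lemma 1.** There is $\rho_0>0$, independent of $K$, such that $\mathcal W(K,\rho)\le C(1+K^{2/3}+K\rho)\rho^2$ for $\rho\le\rho_0$.

*Proof.* Take $G=M(1+K^{2/3}+K\rho)$ and $\lambda=\sqrt G$, where $M$ is a large constant. A reset with $\mu=G\rho$ costs at most $CG\rho^2$ and leaves $r\le2\rho$. Apply (6) from that point, relabeled $p=0$.

The choice of $\chi$ gives $m\cos\alpha\ge\frac12-2\sigma^2-|\chi-m|$. By (7),

$$r'/r\le-1-(G-2c_0)\sigma^2+c_0|\chi-m|.$$

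Since $d\chi/d\alpha=0$ on $\mathcal S$, (8) gives $|\chi'|\le C(K+G)\sigma^2$. Integrating $|\chi-m|'\le-\lambda|\chi-m|+|\chi'|$ yields

$$\int_0^p|\chi-m|\le1+C\,\frac{K+G}{\sqrt G}\int_0^p\sigma^2.$$

For large $M$, $2c_0+c_0C(K+G)/\sqrt G\le G/2$. Therefore

$$r(p)\le2\mathrm e^{c_0}\rho\,\exp\Big(-p-\frac G2\int_0^p\sigma^2\Big).$$

For small $\rho_0$, this keeps the state in the region where (7)–(9) hold. It also gives $\int_0^\infty(1+G\sigma^2)r^2\,dp\le C\rho^2$. Since $Kr\le CG$, (9) bounds the cost by $CG\rho^2$. ∎

**Lemma 2.** For $\rho\ge\rho_0$, $\mathcal W(K,\rho)\le C(\rho^2+K\rho)$.

*Proof.* Let $U=M(1+K+\rho)$ with $M$ large. While $r\ge\rho_0/2$, repeat the following move, which starts from $X=X_0$ with $r_0=|X_0|\le\rho$. Turn in place at rate $U$, through at most $\pi$, to face the position that the target had at the start of the move. Then drive straight at speed $U$ for a distance $r_0/2$.

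A move lasts at most $Cr_0/U$. The arc length $d$ traveled by the target satisfies $d\le(1+k(r_0+d))Cr_0/U$, so $d\le r_0/4$ for large $M$. Thus $X$ stays within $r_0/4$ of the segment $[X_0/2,X_0]$, and the move ends with $r\le3r_0/4$. There are at most $C\log(2+\rho)$ moves, of total duration at most $C\rho/U$.

During a move, $\psi$ changes by at most $C$. Indeed, if $kr_0\le4$, the change is at most $Kd\le CK/U\le C$. If $kr_0>4$, then $T=\pm X_0/r_0$ implies $\pm s\ge r_0/4$ and hence $\pm\nu>0$. The target then cannot pass forward through a point with tangent $-X_0/r_0$, or backward through a point with tangent $X_0/r_0$, so the change is at most $2\pi$.

Consequently $|\theta|\le C\rho$ throughout, with $C$ independent of $M$. Now apply $v=0$ and $w=\kappa\nu-U\operatorname{sgn}\theta$ until $\theta=0$. This takes time at most $C\rho/U\le C/M$, so $r$ stays below $\rho_0$ for large $M$.

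In all these phases $E\le CU$, so their total cost is at most $CU\rho$. Lemma 1 completes the motion at cost $C(1+K)$. ∎

The next lemma uses knowledge of the path. From here on, $K_0$ denotes a sufficiently large constant.

**Lemma 3.** Let $K\ge K_0$, $K^{-7/12}\le\rho\le K^{-1/3}$, and $G=\max\{K^{3/8}\rho^{-1/2},K\rho\}$. On any known path, a state on the holding surface with radius $r_0\in[\rho/2,\rho]$ can be steered to a state on that surface with radius $r_1\le r_0-1/(4G)$, at cost at most $CG(r_0^2-r_1^2)$.

*Proof.* Define

$$a=G^{-1/2},\qquad \tau=\frac{a^2}{\rho},\qquad \Omega=\frac{K\tau}{G}=\frac K{G^2\rho}.$$

The hypotheses give $K^{7/12}\le G\le K^{2/3}$ and

$$\rho\le a,\quad \tau\le K^{-1/12},\quad \Omega\ge1,\quad \Omega a\le K^{-1/24},\quad a^4\Omega^3\le\rho,\quad K\Omega\rho^3\le1.\tag{11}$$

Below, $o(\cdot)$ refers to $K\to\infty$, uniformly in $\rho$, the state and the path. The claimed decrease implies $G(r_0^2-r_1^2)\ge\rho/8$, so costs of order $\rho$ are acceptable. Normalize $p=0$ and $\psi(0)=0$.

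*Step 1: either holding succeeds, or the path turns little.* Consider the trajectory that holding with gain $G$ would produce on $[0,\tau]$.

Suppose that $G\int_0^\tau\sigma^2\ge(k+2)\tau$. Then (7) gives $r_1\le\mathrm e^{-\tau}r_0\le r_0-a^2/4$ and

$$2G\int_0^\tau r^2\sigma^2\le r_0^2-r_1^2+C\tau\rho^2.$$

The lemma follows from (9), because $G\tau\rho^2=\rho$.

Otherwise $\int_0^\tau\sigma^2\le C\tau/G$. Fix a smooth $q$ such that $q(\alpha)-\alpha$ is $\pi$-periodic and $dq/d\alpha=0$ on $\mathcal S$. Along the holding trajectory, put $\hat\psi=\psi-\alpha+q(\alpha)$. By (8), $|\hat\psi'|\le C(1+G|\sigma|+K\sigma^2)$. The Cauchy–Schwarz inequality and $\sqrt G\le K/G$ then give

$$|\psi-\hat\psi|\le C,\qquad \int_0^\tau|\hat\psi'|\le C\Omega.\tag{12}$$

In particular, $|\psi|,|\hat\psi|\le C\Omega$. The holding trajectory is now discarded, and only the function $\hat\psi$ is kept.

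*Step 2: a displacement formula.* Choose real functions $f$ and $\zeta$ on $[0,\tau]$, with $\zeta(0)=\zeta(\tau)=0$, such that

$$\ell:=\rho+\|f\|_1+\|\zeta'\|_1\le C_\epsilon a.$$

Here $\epsilon$ is a small constant fixed in Step 3, before $K_0$. Only constants written $C_\epsilon$ depend on it. By (11), $\Omega\ell=o(1)$.

For fixed $X$ and $\zeta$, let $\Phi(\psi,X,\zeta)$ solve

$$\partial_\psi\Phi=h(s,y,\Phi),\qquad s+iy=\mathrm e^{-i\psi}X,\qquad \Phi(0,X,\zeta)=z(0)+\zeta,$$

and put $H=\Phi-\zeta$. Recall that $z(0)=O(\rho^2)$. For $|X|,|\zeta|\le3\ell$ and $|\psi|\le C\Omega$, Gronwall's inequality gives

$$|H|\le C\Omega\ell^2,\qquad |\partial_\psi H|\le C\ell^2,\qquad |\nabla_{X,\zeta}H|\le C\Omega\ell.\tag{13}$$

Apply $A=ks+f$ and impose $z=\Phi(\psi,X,\zeta)$. By (3), $|X'|\le2|f|+C\ell$. Hence $|X|\le\rho+2\|f\|_1+C\tau\ell<3\ell$, and (13) remains valid.

The curvature term in (3) is absorbed exactly, so $B=\nabla_X\Phi\cdot X'+\zeta'\,\partial_\zeta\Phi$. Since $\tau\ell^2\le C_\epsilon\rho$, (4) gives

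$$\text{cost}\le C\int_0^\tau(f^2+\zeta'^2)+C_\epsilon\rho.\tag{14}$$

Let $\tilde T=\mathrm e^{-kp}T$ and $\tilde\gamma(p)=\int_0^p\tilde T$. Let $D\le\tau$ be the diameter of $\tilde\gamma([0,\tau])$. Equation (3) reads $X'=kX+T[f+iz+iA(z+ky)]$, so

$$\mathrm e^{-k\tau}X(\tau)-X(0)=\int_0^\tau\tilde T\,(f+i\zeta+if\zeta)+\mathcal R,\tag{15}$$

where

$$|\mathcal R|\le\Big|\int_0^\tau\tilde TH\Big|+C\int_0^\tau|f|(|H|+|X|)+C\tau\ell^2.$$

Replacing $\psi$ by $\hat\psi$ inside $H$ changes the first integral by at most $C\tau\ell^2$. By (12) and (13), the function $H(\hat\psi,X,\zeta)$ has supremum and total variation at most $C\Omega\ell^2$. Integration by parts against $\tilde\gamma$ therefore gives

$$|\mathcal R|\le CD\Omega\ell^2+C\|f\|_1(a+\|f\|_1)+o(a^2).\tag{16}$$

*Step 3: choice of the maneuver.* The aim is to bring the right side of (15) within $a^2$ of

$$\Delta=-(2k+2)a^2X(0)/r_0.$$

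Suppose first that $D\Omega<\epsilon^3$. Let $\tilde T_1,\tilde T_2$ be the real and imaginary parts of $\tilde T$. The conditions

$$\int_0^\tau\zeta_0\tilde T_j=0,\qquad \int_0^\tau\zeta_0\tilde T_j\tilde T_l=0\qquad(j,l=1,2)$$

are five linear equations. They have a solution in the span of $\sin(n\pi p/\tau)$, $1\le n\le6$, normalized by $\int\zeta_0^2=\tau$. It satisfies $|\zeta_0|\le C$ and $|\zeta_0'|\le C/\tau$.

Choose $j$ with $\int\zeta_0^2\tilde T_j^2\ge\tau/4$, and put $f_0=\zeta_0\tilde T_j/\tau$. Then $\int\tilde Tf_0=0$, while $\beta=\int\tilde Tf_0\zeta_0$ satisfies $|\beta|\ge1/4$. Write $\Delta/\beta=a^2(\beta_1+i\beta_2)$ and take

$$\zeta=\frac a\epsilon\,\zeta_0,\qquad f=\epsilon a\beta_2f_0+a^2\beta_1f_0\zeta_0.$$

The integral in (15) equals $\Delta+O(a^3/\epsilon)$. Also $\ell\le Ca/\epsilon$ and $\|f\|_1\le C\epsilon a$, so (16) gives $|\mathcal R|\le C\epsilon a^2+o(a^2)$. Fix $\epsilon$ with $C\epsilon\le1/2$. The aim is met, and (14) is at most $C_\epsilon a^2/\tau=C_\epsilon\rho$.

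Suppose next that $D\Omega\ge\epsilon^3$. Choose $p_1<p_2$ with $|\tilde\gamma(p_2)-\tilde\gamma(p_1)|=D$, so that $p_2-p_1\ge D$. Let $\zeta_0$ be the trapezoid supported on $[p_1,p_2]$ that equals one on $[p_1+D/4,p_2-D/4]$. Then $\beta=\int\tilde T\zeta_0$ satisfies $|\beta|\ge3D/4$.

Take $f+i\zeta=(\Delta/\beta)\zeta_0$. Its amplitude $a_1=|\Delta/\beta|$ obeys

$$a_1\le Ca^2/D\le C_\epsilon a^2\Omega=o(a).$$

The integral in (15) is $\Delta+o(a^2)$, and $\|f\|_1=o(a)$. Furthermore,

$$D\Omega\ell^2\le C\Omega(\tau\rho^2+Da_1^2)\le C\Omega(\rho+a_1)a^2=o(a^2).$$

The aim is met again. By (11), the bound (14) is at most $Ca^4/D^3+C_\epsilon\rho\le C_\epsilon\rho$.

*Step 4: return to the surface.* In both cases,

$$|X(\tau)|\le\mathrm e^{k\tau}\big(r_0-(2k+1)a^2\big)\le r_0-a^2.$$

Since $\zeta(\tau)=0$, estimate (13) with $\rho$ in place of $\ell$ gives $|z(\tau)|\le C\Omega\rho^2$. Apply a reset with $\mu=K\rho^2$, for which $d/\mu=C\Omega/K=C\tau a^2$. By (10) and (11), it moves $X$ by $o(a^2)$ and costs at most $C\rho$. ∎

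## V. Cost Analysis

The lower bounds rest on a function that never decreases along $F$. Write $F[g]=\nabla g\cdot F$. Substituting $ks=\nu-\cos\theta$ gives the identity

$$F[2\theta-\sin\theta-ky]=(1-\nu)^2+1-\cos\theta=:N.$$

Also $k^2s^2\le4N$, and

$$F\Big[\frac{sy}{1+r^2}\Big]=\nu\,\frac{y^2-s^2}{1+r^2}\ge\frac{r^2}{2(1+r^2)}-2s^2-\frac{(1-\nu)^2}2.$$

Hence, for a small constant $c_Z>0$, the function

$$Z=2\theta-\sin\theta-ky+c_Z\frac{sy}{1+r^2}$$

satisfies, on all of $\mathbb R^3$,

$$F[Z]\ge c\Big(1-\cos\theta+\frac{r^2}{1+r^2}\Big),\qquad |\nabla Z|\le C,\qquad c|e|\le r+|Z|\le C|e|.\tag{17}$$

Near the origin, $Z=\theta-ky+O(|e|^2)$.

**Lemma 4.** Choose a sign such that $\pm Z(e(t_0))\ge0$. If the curvature at the target equals $\pm K$ for all $t>t_0$, then

$$J\ge cK\min\{|e(t_0)|^3,|e(t_0)|\}.$$

*Proof.* Put $\Psi=r\pm Z$ and $\delta(\Psi)=\operatorname{dist}(\Psi,4\pi\mathbb Z)$. Since $\delta\le\min\{2\pi,\,3\operatorname{dist}(\theta,2\pi\mathbb Z)+Cr\}$, (17) gives $F[Z]\ge c\delta^2$. By (1) and (2), $CE\ge cK\delta^2-\dot\Psi$. It follows that

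$$C^2E^2\ge-4cK\,\delta(\Psi)^2\,\dot\Psi.$$

This is trivial when $\dot\Psi\ge0$, and follows from the arithmetic–geometric mean inequality otherwise.

If $J<\infty$, then $\Psi\to0$ along a sequence of times. Integration gives $J\ge cK\int_0^{\Psi(t_0)}\delta(\xi)^2d\xi$. Finally, $\Psi(t_0)\ge c|e(t_0)|$ by (17). ∎

**Lemma 5.** There is a constant $c_1>0$ with the following property. For $K\ge K_0$ and $K^{7/12}\le G\le K^{2/3}$, there is a path on which every trajectory with $e(0)=(0,\rho,0)$, $0<\rho\le c_1$ and $J\le c_1$ satisfies

$$\rho\le C\sqrt{J/G}+C\min\Big\{GK^{-3/4}J,\ \sqrt J\,\sup_t|e|\Big\}.\tag{18}$$

*Proof.* Let $L=G^{-1/2}$ and $\tau=GK^{-3/4}$, so that $1/K\le L\le K^{-1/4}\le\tau\le1$. A *lap of size $l$* is a clockwise stadium made of two horizontal segments of length $l$ and two semicircles of radius $1/K$. It starts at the left end of its upper segment, at the point $(1+i)/K$.

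One period of the path consists of:

1. a lap of size $K^{-1/4}$, with a *coil* of $\lceil K^{1/4}\rceil$ extra full circles inserted in its right semicircle;
2. $\lceil\tau/L\rceil$ laps of size $L$.

The period has length between $\tau$ and $C\tau$. Let $x=\operatorname{Re}\gamma$. Then $x\ge0$ and $\kappa\le0$ everywhere. Each coil has length at least $K^{-3/4}$, and $|\kappa|x\ge K^{3/4}$ on it. Over one period,

$$\int(\sin^2\psi+x^2)\,dp\le C\Big(\frac{\tau}{KL}+\tau L^2+K^{-3/4}\Big)\le\frac{C\tau}G.\tag{19}$$

Since $\kappa\le0$, (17) gives $\dot Z\le CE$. This bounds $Z$ from above using an earlier time and from below using a later one. Together with (2), it yields

$$|e(t)|\le C\Big(|e(t_-)|+|e(t_+)|+\int_{t_-}^{t_+}E\Big),\qquad t_-\le t\le t_+.\tag{20}$$

Every unit time interval contains a point where $|e|^2\le J$. Hence $\sup|e|\le C(\rho+\sqrt J)\le\epsilon_0$ for small $c_1$, and $1/2\le\dot p\le2$ at all times.

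Define $\eta=\operatorname{Im}X-xZ$. This function is bounded, $\eta(0)\ge\rho$, and

$$\dot\eta=b_1\sin\psi+(b_2-\nu Z)\cos\psi+|\kappa|xF[Z]-x\,\nabla Z\cdot b.$$

Here $b_2-\nu Z=ky+O(|e|E)$ and $y\cos\psi=\eta+xZ-s\sin\psi$. Therefore

$$\dot\eta\ge k\eta+c|\kappa|x|e|^2-C(|\sin\psi|+x)E-C|e|E.$$

Multiply by $\mathrm e^{-kt}$ and integrate. By (19), $\int_0^\infty\mathrm e^{-2kt}(\sin^2\psi+x^2)dt\le C/G$. Thus

$$\rho+c\Gamma\le C\sqrt{J/G}+CI,\tag{21}$$

where

$$\Gamma=\int_0^\infty\mathrm e^{-kt}|\kappa|x|e|^2dt,\qquad I=\int_0^\infty\mathrm e^{-kt}|e|E\,dt.$$

The estimate $I\le C\sqrt J\sup|e|$ gives one of the two bounds in (18).

For the other, let $t_0=0$, and let $t_j$ minimize $|e|$ while the target is on the $j$th coil. The properties of the coils give

$$\sum_{j\ge0}\mathrm e^{-kt_j}|e(t_j)|^2\le\rho^2+C\Gamma,\qquad t_{j+1}-t_j\le C\tau.$$

The numbers $E_j=\int_{t_j}^{t_{j+1}}E$ satisfy $\sum E_j^2\le C\tau J$. By (20),

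$$I\le C\sum_j\mathrm e^{-kt_j}\big(|e(t_j)|+|e(t_{j+1})|+E_j\big)E_j\le C\sqrt{(\rho^2+\Gamma)\tau J}+C\tau J.$$

By Young's inequality, the terms $\rho^2$ and $\Gamma$ can be absorbed into the left side of (21). This leaves $\rho\le C\sqrt{J/G}+C\tau J$. ∎

**Theorem 1.** Consider the problem of Sections II and III: constant desired speed, unconstrained inputs, $\theta\in\mathbb R$, and paths with piecewise continuous curvature bounded by $K$. For all $K\ge0$ and $\rho>0$,

$$\mathcal V(K,\rho)\asymp\rho^2+\min\{K^{2/3}\rho^2,\,K^{3/8}\rho^{3/2}\}+K\min\{\rho^3,\rho\},\tag{22}$$

$$\mathcal W(K,\rho)\asymp\rho^2+K^{2/3}\min\{\rho^2,1\}+K\min\{\rho^3,\rho\}.\tag{23}$$

Here $\asymp$ denotes two-sided bounds whose constants depend only on $v_{des}$, $k_1$, $Q$ and $R$.

*Proof.* In both formulas, the middle term is at most a constant times the sum of the other two if $K\le K_0$ or $\rho\ge K^{-1/3}/2$. For (22) with $\rho\ge1$, this follows from

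$$K^{3/8}\rho^{3/2}\le(K\rho)^{3/8}(\rho^2)^{5/8}\le K\rho+\rho^2.$$

The remaining cases are immediate. The two middle terms coincide if $K\ge K_0$ and $\rho\le K^{-7/12}$.

*Upper bounds.* Lemmas 1 and 2 give the upper bound in (23). Since $\mathcal V\le\mathcal W$, it remains to treat (22) for $K\ge K_0$ and $K^{-7/12}\le\rho\le K^{-1/3}/2$.

With $G$ as in Lemma 3, a reset at rate $\mu=G\rho$ costs at most $CG\rho^2$ and leaves $r\le2\rho$. From any radius $\bar\rho\in[K^{-7/12},2\rho]$, finitely many applications of Lemma 3 with parameter $\bar\rho$ reduce the radius by at least half. Their costs telescope to at most $C(K^{3/8}\bar\rho^{3/2}+K\bar\rho^3)$.

Repeat this until $r<K^{-7/12}$. The costs sum geometrically to at most $C(K^{3/8}\rho^{3/2}+K\rho^3)$. Lemma 1 then finishes at cost $CK^{2/3}r^2\le CK^{3/8}\rho^{3/2}$.

*Lower bounds for known paths.* On a straight line, $|\frac d{dt}|e|^2|\le CE^2$, so $\mathcal V\ge c\rho^2$. On a circle, Lemma 4 gives $\mathcal V\ge cK\min\{\rho^3,\rho\}$. These bounds dominate the middle term of (22) unless $K\ge K_0$ and $\rho\le K^{-5/12}$.

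In that case, apply Lemma 5 with $G=\min\{K^{2/3},K^{3/8}\rho^{-1/2}\}$. It gives

$$J\ge c\min\{1,\ G\rho^2,\ \rho K^{3/4}/G\}=cG\rho^2,$$

because $G\rho^2\le1$ and $G^2\rho\le K^{3/4}$. This proves (22).

*Lower bound without preview.* It remains to show that $\mathcal W\ge cK^{2/3}\rho^2$ for $K\ge K_0$ and $\rho\le K^{-1/3}$. Consider a policy without preview whose worst-case cost from $(0,\rho,0)$ is $W$. Since $K^{2/3}\rho^2\le1$, it can be assumed that $W$ is below a small constant.

First, $|e|<\epsilon_0/2$ at all times on every path. Otherwise, let $t_0$ be the first time of equality on some path, and replace that path beyond $p(t_0)$ by a straight line. The trajectory up to $t_0$ is unchanged. Afterwards, the target stays on the line until $|e|$ leaves $[\epsilon_0/4,\epsilon_0]$, which must happen because the cost is finite. On the line $|\frac d{dt}|e|^2|\le CE^2$, so $W\ge c\epsilon_0^2$, a contradiction.

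The target therefore advances monotonically on every path. At any time $t_0>0$, the remainder of the path can be replaced by a circle of curvature $\pm K$, oriented as in Lemma 4. That lemma gives $cK|e(t_0)|^3\le W\le1$. Hence $\sup|e|\le CK^{-1/3}$ on every path.

Lemma 5 with $G=K^{2/3}$ now gives $\rho\le CK^{-1/3}\sqrt W$, which proves (23). ∎

*Remark 1.* For $K\ge1$, Theorem 1 implies $\sup_\rho\mathcal W/\mathcal V\asymp K^{1/12}$, and this order occurs at $\rho=K^{-5/12}$. Outside the range $K^{-7/12}\le\rho\le K^{-1/3}$, complete knowledge of the path improves the worst-case cost by at most a constant factor.

## VI. Comparison with Smooth Lyapunov Bounds

A standard way to treat all paths at once is to use a single smooth function of the error, as is done for a related system in [6]. For the present problem, such a function cannot give the correct order.

**Proposition 1.** Let $V_L(e)\ge0$ be $C^2$ near the origin, with $V_L(0)=0$. Suppose that, near the origin and for both $\kappa=K$ and $\kappa=-K$,

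$$\min_{v_e,w_e}\{E^2+\nabla V_L\cdot(\kappa F+b)\}\le0.$$

Then $\partial_s^2V_L(0)\ge cK$.

*Proof.* Let $\Pi=\frac12\nabla^2V_L(0)\succeq0$, and put

$$\mathsf A_\kappa=\begin{bmatrix}-k&\kappa&0\\-\kappa&0&1\\-k\kappa&0&0\end{bmatrix},\qquad \mathsf D=\operatorname{diag}(1,0,1).$$

The quadratic terms of the hypothesis give $\mathsf A_\kappa^{\top}\Pi+\Pi\mathsf A_\kappa-\Pi\mathsf D\Pi+I_3\preceq0$. This forces $\Pi$ to be invertible. With $\Sigma=\Pi^{-1}$, the matrix

$$\mathsf N_\kappa=\mathsf D-\mathsf A_\kappa\Sigma-\Sigma\mathsf A_\kappa^{\top}-\Sigma^2$$

is positive semidefinite for $\kappa=\pm K$, and hence, by averaging, for $\kappa=0$.

From $\mathsf N_0\succeq0$ it follows that $\|\Sigma\|\le C$, and its $(2,2)$ entry gives $\Sigma_{23}\le0$. Since $0\preceq\mathsf N_K\preceq2\mathsf N_0$, the entries of $\mathsf N_K-\mathsf N_0$ are bounded by $C$. Its $(1,3)$ entry is $K(k\Sigma_{11}-\Sigma_{23})$. Thus $K\Sigma_{11}\le C$, and $\Pi_{11}\ge1/\Sigma_{11}\ge cK$. ∎

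For large $K$ and $\rho\to0$, Lemma 1 therefore improves on every certificate of this kind by a factor of order at least $K^{1/3}$, while using only the current curvature and one filter state.

## VII. Conclusion

For constant desired speed and unconstrained inputs, the worst-case value of the optimal path-following problem in [1] has been determined up to constant factors, for every curvature bound and error size, with and without preview. The virtual target makes every initial error admissible, but for small errors the worst-case cost still grows like $K^{2/3}$. Preview changes the order only in an intermediate range of errors, and by a factor of order at most $K^{1/12}$.

The lower bounds use self-intersecting paths and the real-valued heading error of [1]. The leading constants, and the corresponding laws for simple paths or bounded inputs, are not determined here.
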